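# Which Norms Obey Fermat's Principle?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-distance, or sample Fermat distance, can be built from any norm. We ask when its limit is the density-weighted geodesic distance of that same norm, and prove that this happens for all $d>1$ only if the norm comes from an inner product. As $d\downarrow1$, the discrepancy is given by the centro-affine curvature of the unit sphere. We also estimate the limit for arbitrary norms, with constants independent of the dimension, and show that the limit norm is always $C^1$.

## 1 Introduction

A distance learned from data starts from a base distance between nearby points, which the user has to choose. The Euclidean one is not always preferred. In high dimension, for instance, the Manhattan norm has been recommended, Aggarwal et al. (2001). The $d$-distance of Sapienza et al. (2018) accordingly allows an arbitrary base distance $\ell$. Those authors conjecture that it converges to a geodesic distance weighted by a power of the density, as in Fermat's principle.

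For Euclidean and Riemannian base distances this is a theorem, Hwang et al. (2016); Groisman et al. (2022). Convergence rates and the choice of $d$ have also been studied, Little et al. (2022); García Trillos et al. (2023); Chazal et al. (2023), as have path-dependent costs, Gallo et al. (2026). In the Euclidean case the limit is identified by the rotation invariance of the percolation model of Howard & Newman (1997). Other norms lack this symmetry.

What remains is the invariance of the Poisson process under volume-preserving linear maps. Bakhtin & Dow (2024) use it to prove differentiability of limit shapes for smooth costs. The same invariance explains the role of cap volumes for random polytopes, Bárány & Larman (1988), and of affine curvature in convex hull peeling, Calder & Smart (2020). We borrow from these ideas. We know of no earlier work that determines how the limit of the $d$-distance depends on the base norm.

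Below we show that the sample behaves like an anisotropic medium, compute the anisotropy to first order in $d-1$, and prove that it vanishes only for Euclidean norms. No smoothness or strict convexity of the norm is assumed.

## 2 $d$-DISTANCE FOR A GENERAL NORM

Let $\ell$ be a norm on $\mathbb R^D$, $D\ge2$, and let $|\cdot|$ denote the standard norm, or the volume of a set. We call $\ell$ *Euclidean* if it comes from some inner product. Throughout,
$$d=1+\varepsilon>1,\qquad \alpha=\varepsilon/D .$$
For a locally finite set $\mathbb X$ of *particles*, let $y(p)$ be the particle $\ell$-closest to $p$, with ties broken lexicographically. The $d$-distance is
$$\mathcal D_{\mathbb X}(p,q)=\inf\sum_{i}\ell(x_{i+1}-x_i)^d, \tag{1}$$
where the infimum is over finite sequences of particles from $y(p)$ to $y(q)$. The sum is the *cost* of the path.

Let $\mathbb X_N$ be an i.i.d. sample with a positive continuous density $f$ on a convex body $\Omega$. The conjectured limit is
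$$N^\alpha\mathcal D_{\mathbb X_N}(p,q)\longrightarrow c\,\inf_\gamma\int f(\gamma)^{-\alpha}\,\ell(\dot\gamma), \tag{2}$$
over Lipschitz curves in $\Omega$ from $p$ to $q$. The length element is implicit in Sapienza et al. (2018). We read it as that of $\ell$, and we allow $c$ to depend on $\ell$ as well as on $d$ and $D$. For the standard norm, (2) holds with the Howard–Newman constant $c=c_{d,D}$.

Standard arguments (Section B) give a norm $\mu_d$, depending on $\ell$, such that for interior points $p,q$,
$$N^\alpha\mathcal D_{\mathbb X_N}(p,q)\longrightarrow\inf_\gamma\int f(\gamma)^{-\alpha}\,\mu_d(\dot\gamma)\quad\text{in probability.} \tag{3}$$
Taking $f$ constant, we see that (2) is valid exactly when $\mu_d$ is a multiple of $\ell$. Equivalently, the *distortion*
$$\Delta_d=\max_{\ell(u)=1}\mu_d(u)\Big/\min_{\ell(u)=1}\mu_d(u)$$
must equal one.

**Theorem 1.** *If $\ell$ is Euclidean, then $\Delta_d=1$ for all $d>1$. For every other norm,*
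$$\liminf_{d\downarrow1}\frac{\Delta_d-1}{d-1}>0 .$$
*In particular, (2) then fails for all $d$ in some interval $(1,d_0(\ell))$, whatever the constant $c$.*

### 2.1 THE LIMIT NORM

Put $F=\ell^2/2$. By Alexandrov's theorem, $F$ is twice differentiable almost everywhere, in the sense of having a second-order Taylor expansion. At such a point $u$ with $\ell(u)=1$, let
$$\kappa(u)=\det\nabla^2F(u).$$
This is the centro-affine curvature of the unit sphere at $u$.

**Theorem 2.** *At every such point,*
$$\lim_{d\downarrow1}\big(\mu_d(u)/c_{d,D}\big)^{2/\alpha}=\kappa(u).$$

Thus, to first order in $d-1$, a path travelling in a direction $u$ with $\kappa(u)>0$ sees the density $f/\sqrt{\kappa(u)}$ in place of $f$.

Curvature does not detect corners, so we also need an estimate that holds everywhere. Let $\ell_*$ be the dual norm. For $\ell_*(\xi)=1$ define
$$\mathcal C_\theta=\{x:\ell(x)\le(1+\theta)\,\xi\cdot x\},\qquad W_\theta(\xi)=|\{x\in\mathcal C_\theta:\xi\cdot x\le1\}|,$$
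$$m_d(\xi)=\min_{\xi\cdot v=1}\mu_d(v).$$
The number $1/m_d(\xi)$ is the norm of $\xi$ dual to $\mu_d$, so $m_d$ determines $\mu_d$.

**Theorem 3.** *For every $D\ge2$, every norm, every $\xi$ with $\ell_*(\xi)=1$ and every $1<d\le2$,*
$$\frac1{30}\le m_d(\xi)^{1/\varepsilon}\,W_\varepsilon(\xi)^{1/D}\le5 .$$

For the standard norm $W_\varepsilon\asymp\varepsilon^{(D-1)/2}$, and we obtain the behavior of the constant itself:
$$c_{d,D}=1+\frac{D-1}{2D}\,\varepsilon\log\frac1\varepsilon+O(\varepsilon).$$

## 3 SMOOTHING PROPERTIES

A second obstruction to (2) works for every $d$: the limit is smoother than a rough base norm. For a norm $\nu$, let
$$\omega_\nu(\tau)=\sup\{\nu(x+y)+\nu(x-y)-2\nu(x):|x|=1,\ |y|\le\tau\}.$$

**Theorem 4.** *Let $\ell$ be any norm and $d>1$. For every $\eta>0$ there is $M$ such that*
$$\omega_{\mu_d}(\tau)\le M\tau^2+\eta\,\omega_\ell(\tau),\qquad 0<\tau\le1/4. \tag{4}$$
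*Consequently $\mu_d$ is $C^1$ away from the origin. If (2) holds for a single $d>1$, then $\ell$ is locally $C^{1,1}$ away from the origin.*

So (2) fails for all $d>1$ for the Manhattan norm, the maximum norm and every other polyhedral norm.

## 4 CONCLUSIONS

Fermat's principle with a scalar refractive index, required for all $d>1$, characterizes inner product spaces. For other base norms and $d$ near one, the $d$-distance changes the relative cost of directions even when the data are uniform. It favors those in which the unit sphere has small centro-affine curvature.

The interval in Theorem 1 depends on $\ell$. We have not excluded that some non-Euclidean $C^{1,1}$ norm satisfies (2) at a larger value of $d$. It would also be interesting to know whether iterating $\ell\mapsto\mu_d$, with normalization, always leads to a Euclidean norm.

# Supplementary Material

## A THE $p$-NORMS

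For $1<p<\infty$, at unit vectors with no zero coordinate, a direct computation gives
$$\kappa(u)=(p-1)^{D-1}\prod_i|u_i|^{p-2}.$$
For $d$ near one, the estimator therefore favors directions near the axes if $p>2$, and the diagonals if $p<2$. When $p<2$ we have $\omega_\ell(\tau)\ge c\tau^p$, so Theorem 4 rules out (2) for every $d>1$.

For $p=1$ we have $W_\varepsilon(e_1)\asymp\varepsilon^{D-1}$ and $W_\varepsilon(1,\dots,1)\asymp1$. Symmetry and convexity locate the minimizers in $m_d$, and Theorem 3 gives
$$\mu_d(e_1)=1+\frac{D-1}{D}\,\varepsilon\log\frac1\varepsilon+O(\varepsilon),\qquad \mu_d(1/D,\dots,1/D)=1+O(\varepsilon).$$

## B CONSISTENCY FOR A GENERAL NORM

This section adapts known arguments, Howard & Newman (1997); Hwang et al. (2016); Groisman et al. (2022). All Poisson processes are on $\mathbb R^D$, and "w.h.p." means with probability tending to one.

### B.1 POISSON POINT PROCESSES

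**Proposition B.1.** *There is a norm $\mu_d$ such that, for a Poisson process $\mathbb X$ of intensity $\lambda$, almost surely*
$$\mathcal D_{\mathbb X}(0,x)=\lambda^{-\alpha}\mu_d(x)+o(|x|),\qquad |x|\to\infty .$$

*Proof.* We use the shape theorem of Björklund (2010). If $T$ is a stationary ergodic random pseudometric on $\mathbb Z^D$ and each $T(0,z)$ has a finite moment of order greater than $D$, then $T(0,z)=\mu(z)+o(|z|)$ almost surely, for a deterministic seminorm $\mu$.

This applies because $\mathcal D_{\mathbb X}(0,z)\le\ell(y(z)-y(0))^d$. For $x\in z+[0,1]^D$ we have $\mathcal D_{\mathbb X}(z,x)\le C(1+\ell(y(z)-z))^d$, which is $o(|z|)$ by Borel–Cantelli. The seminorm is a norm because $\ell\ge c|\cdot|$ and $c_{d,D}>0$. The dependence on $\lambda$ follows by dilation. $\square$

If $\ell(x)^2=x\cdot Ax$, then $A^{1/2}$ maps $\ell$ to the standard norm and intensity one to $(\det A)^{-1/2}$. Hence in this case
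$$\mu_d=c_{d,D}(\det A)^{\alpha/2}\,\ell . \tag{5}$$

A *path from the origin* is a sequence $x_0=0,x_1,\dots,x_k$ in which $x_1,\dots,x_k$ are distinct particles. Its *edges* are $z_i=x_i-x_{i-1}$. For $v\neq0$, let $\gamma_H(v)$ be such a path with $x_1=y(0)$ and $x_k=y(Hv)$, whose cost between these two particles is within $1$ of the infimum. Its total cost is $\lambda^{-\alpha}\mu_d(v)H+o(H)$.

**Lemma B.1.** *If $\lambda\int e^{\varphi(x)}dx\le1/2$, then the supremum of $\sum_i\varphi(z_i)$ over all paths from the origin is almost surely finite.*

*Proof.* By Mecke's formula, the sum of $\exp\sum_i\varphi(z_i)$ over all paths has mean at most $\sum_{k\ge1}2^{-k}$. $\square$

### B.2 $N$ POINTS IN A CONVEX SET

**Proposition B.2.** *The limit (3) holds.*

*Proof.* Let $\mathbb Y$ be Poisson of intensity $\lambda N$, and let $U$ be bounded. Rescale Proposition B.1, apply it at the points of a fine finite net of $U$, and use the triangle inequality. This gives
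$$\sup_{x,x'\in U}\big|N^\alpha\mathcal D_{\mathbb Y}(x,x')-\lambda^{-\alpha}\mu_d(x'-x)\big|\to0\quad\text{in probability.} \tag{6}$$
Fix $\eta>0$ and take $\delta<\eta$ such that $f(x)\le(1+\eta)f(z)$ whenever $\ell(x-z)\le3\delta$. Let $B$ be an $\ell$-ball of radius at most $3\delta$ centered at $z\in\Omega$. By the usual Poisson coupling, w.h.p. $\mathbb X_N\cap B$ lies between the restrictions to $B\cap\Omega$ of Poisson processes of intensities $(1+\eta)^{\mp2}f(z)N$.

For the upper bound, take a polygonal line in the interior of $\Omega$ that nearly attains the infimum in (3). Cut it into short segments. If they are short enough, Proposition B.1 shows that w.h.p. near-optimal paths of the smaller process between the ends of each segment stay in such a ball $B\subset\Omega$. Joining these paths costs $O_{\mathbb P}(N^{-d/D})$ per junction, which is negligible. So $N^\alpha\mathcal D_{\mathbb X_N}(p,q)$ is at most $(1+\eta)^{3\alpha}$ times the integral along the line, plus $o_{\mathbb P}(1)$.

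For the lower bound, the optimal cost tends to zero, so all edges of an optimal path have length $o_{\mathbb P}(1)$. Cut the path each time it reaches $\ell$-distance at least $\delta$ from the previous cut. Each piece lies in one of a fixed finite family of balls $B$. Apply (6) to the larger processes. Every piece but the last has rescaled cost at least $(1+\eta)^{-3\alpha}-o_{\mathbb P}(1)$ times the integral along its chord, uniformly over the pieces. The last chord has integral $O(\delta)$. Sum over the pieces and let $\eta\to0$. $\square$

## C ESTIMATE BY CONE VOLUMES

Here we prove Theorem 3. Fix $\xi$, write $W=W_\varepsilon(\xi)$, and choose $u$ with $\ell(u)=\xi\cdot u=1$. For the edges of a path, denote length, height and slack by
$$r_i=\ell(z_i),\qquad t_i=\xi\cdot z_i,\qquad s_i=r_i-t_i\ge0.$$

**Lemma C.1.** *At intensity $\lambda=30^{-D}/W$ there is an almost surely finite $\Xi$ such that every path from the origin, with any number $k$ of edges, satisfies*
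$$\sum r_i^d\ \ge\ \sum t_i+\tfrac12\sum s_i+\varepsilon k-\varepsilon\,\Xi .$$

*Proof.* Let $G(x)=\ell(x)+(\ell(x)-\xi\cdot x)/(2\varepsilon)$. If $G(x)\le1$, then $x+3u$ has height in $[2,4]$ and slack at most $2\varepsilon$, so it belongs to $\mathcal C_\varepsilon$. Thus $|\{G\le1\}|\le4^DW$. Since $G$ is positively homogeneous and $4e^2<30$,
$$\int e^{D(2-G)}=e^{2D}\,\frac{D!}{D^D}\,|\{G\le1\}|\le\tfrac12\,30^DW .$$
By Lemma B.1, $\Xi=\sup\sum(2-G(z_i))$ is finite. Bernoulli's inequality gives
$$r_i^d\ge r_i+\varepsilon(r_i-1)=t_i+\tfrac12s_i+\varepsilon-\varepsilon\,(2-G(z_i)).$$
Sum over $i$. $\square$

*Proof of Theorem 3.* Lemma C.1, applied to $\gamma_H(v)$, gives $\lambda^{-\alpha}\mu_d(v)\ge\xi\cdot v$. Hence $m_d(\xi)\ge30^{-\varepsilon}W^{-\alpha}$.

For the upper bound take intensity one. Start at the origin, and from each point $x$ jump to the lowest other particle in $x+\mathcal C_\varepsilon$. Each step explores only points above the current height. The edges are therefore i.i.d., with $\mathbb P(t_i>t)=e^{-Wt^D}$ and $r_i\le(1+\varepsilon)t_i$. The law of large numbers and Proposition B.1 give
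$$m_d(\xi)\le(1+\varepsilon)^d\,\frac{\mathbb E\,t_1^d}{\mathbb E\,t_1}=(1+\varepsilon)^{1+\varepsilon}\,\frac{\Gamma(1+d/D)}{\Gamma(1+1/D)}\,W^{-\alpha}.$$
For $\varepsilon\le1$ we have $(1+\varepsilon)^{1+\varepsilon}\le4^\varepsilon$. Since $(\log\Gamma)'\le0.43$ on $[1,2]$, the quotient is at most $e^{0.43\varepsilon/D}\le(5/4)^\varepsilon$. $\square$

## D RESTRICTION TO A CONE OF DIRECTIONS

To prove Theorem 2 we compare $\ell$ with Euclidean norms that approximate it near $u$. These norms bound $\ell$ only on a cone, while paths may use edges in any direction. The next lemma shows that a bound on a cone is enough.

**Lemma D.1.** *Let $\ell'$ and $\ell$ be norms with limit norms $\mu'_d$ and $\mu_d$. Let $\ell(u)=\ell_*(\xi)=\xi\cdot u=1$. Suppose that $\ell'\le\ell$ on the cone $\mathcal C_\theta$ of $\ell$, for some fixed $\theta>0$. Let $v=v_d$ minimize $\mu_d$ on $\{\xi\cdot v=1\}$. Then there is $v'$ on the segment $[v,u]$ such that*
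$$\mu'_d(v')\le(1+o(\varepsilon))\,\mu_d(v),\qquad\varepsilon\to0 .$$

*Proof.* We let $H\to\infty$ with $\varepsilon$ small and fixed. Constants and $o(\varepsilon)$ terms depend only on $\ell,\ell',\xi,\theta$.

Take $\mathbb X$ of intensity $\lambda=30^{-D}/W_\varepsilon(\xi)$, which is bounded below as $\varepsilon\to0$. By Theorem 3, $a=\lambda^{-\alpha}\mu_d(v)$ lies in $[1,150^\varepsilon]$. The path $\gamma_H(v)$ has cost $aH+o(H)$ and height $H+o(H)$. Lemma C.1 therefore gives, for large $H$,
$$\sum s_i\le C\varepsilon H,\qquad k\le CH. \tag{7}$$

*Step 1: grouping the edges.* Read the edges in order, and close a block as soon as the sum of $\theta t_i-s_i$ over the current block is nonnegative. Call the closing edge *principal*. Call all other edges *minor*, including those of the final unclosed block, which may be empty.

The minor edges of any one block satisfy $\theta\sum t_i\le\sum s_i$. By (7), the total length $P$ of all minor edges satisfies
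$$P\le(1+1/\theta)\sum s_i\le C_1\varepsilon H .$$
The displacement $z$ of a closed block satisfies $\ell(z)\le\sum r_i\le(1+\theta)\,\xi\cdot z$, with the sum taken over the block. So $z\in\mathcal C_\theta$ and $\ell'(z)\le\sum r_i$.

Let the final block have displacement $z$ and total length $p\le P$. Put $\sigma=(1+2/\theta)C_1\varepsilon$. Then
$$\ell(z+\sigma Hu)\le p+\sigma H\le(1+\theta)(\sigma H-p)\le(1+\theta)\,\xi\cdot(z+\sigma Hu).$$
Hence $\ell'(z+\sigma Hu)\le p+\sigma H$.

Replace each block by its displacement, adding $\sigma Hu$ to the last one. We obtain a polygonal line from $0$ to $y(Hv)+\sigma Hu$ whose interior vertices are particles. Its side $b$ has $\ell'$-length at most $R_b+p_b$. Here $R_b$ is the length of the principal edge (zero for the last side), and
$$Q:=\sum_bp_b=P+\sigma H\le C\varepsilon H .$$

*Step 2: subdividing long sides.* Let $L=\varepsilon^{-2}$ and $j_b=\lfloor p_b/L\rfloor$. Cut side $b$ into $j_b$ pieces of $\ell'$-length at most $L$ and one piece of $\ell'$-length at most $R_b+(p_b-j_bL)$. This uses at most $Q/L\le C\varepsilon^3H$ cut points.

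Let $\mathbb X'$ be an independent Poisson process of intensity $\varepsilon\lambda$. Move each cut point to the $\ell'$-nearest particle of $\mathbb X'$. Given $\mathbb X$, each displacement length $\rho_j$ satisfies $\mathbb E\rho_j^d\le C\varepsilon^{-d/D}\le C/\varepsilon$. So $\sum\rho_j^d\le C\varepsilon^2H$ with conditional probability at least $1/2$.

Move also the two ends of the line to the particles of $\mathbb X\cup\mathbb X'$ that are $\ell'$-nearest to $0$ and to $H(v+\sigma u)$. These two moves are $O_{\mathbb P}(1)$. We now have a path in $\mathbb X\cup\mathbb X'$. By Minkowski's inequality, its $\ell'$-cost $T$ satisfies
$$T^{1/d}\le\Big(\sum_bR_b^d\Big)^{1/d}+(L^\varepsilon Q)^{1/d}+(C\varepsilon^2H)^{1/d} \tag{8}$$
with probability at least $1/3$ for large $H$.

*Step 3: comparing costs.* Let $\pi=P/H\le C_1\varepsilon$. By Hölder's inequality and (7), the minor edges cost at least $P^d/k^\varepsilon\ge C^{-\varepsilon}\pi^dH$. Therefore
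$$\sum_bR_b^d\le(a-C^{-\varepsilon}\pi^d)H+o(H).$$
Uniformly for $0\le x\le C\varepsilon$, both $x^d$ and $x^{1/d}$ equal $x+o(\varepsilon)$. To see this, treat $x\le\varepsilon^2$ and $x>\varepsilon^2$ separately. For $x=1+O(\varepsilon)$, both equal $x+O(\varepsilon^2)$. Also $L^\varepsilon\to1$. So (8) gives
$$(T/H)^{1/d}\le(a-\pi)+(\pi+\sigma)+o(\varepsilon),$$
and thus $T/H\le a+\sigma+o(\varepsilon)$. By Proposition B.1 and $a\ge1$,
$$\big((1+\varepsilon)\lambda\big)^{-\alpha}\mu'_d(v+\sigma u)\le(1+\sigma)\,a\,(1+o(\varepsilon)).$$
Since $(1+\varepsilon)^\alpha=1+O(\varepsilon^2)$, the point $v'=(v+\sigma u)/(1+\sigma)$ has the required property. $\square$

*Proof of Theorem 2.* Let $\xi=\nabla F(u)$ and $A=\nabla^2F(u)$. Then $\ell_*(\xi)=\xi\cdot u=1$, and homogeneity of $F$ gives $Au=\xi$. Write $x=tu+z$ with $\xi\cdot z=0$. Then $x\cdot Ax=t^2+z\cdot Az$, and
$$\ell(x)^2=x\cdot Ax+o(|z|^2)\qquad\text{as }|z|/t\to0,\ t>0.$$
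For $\eta>0$ define $\ell_\pm(x)^2=x\cdot A_\pm x=x\cdot Ax\pm\eta|z|^2$. There is $\delta>0$ such that $\ell_-^2\le\ell^2\le\ell_+^2$ on the cone $V=\{|z|\le\delta t\}$.

The function $\ell_+$ is a Euclidean norm, and its cone $\mathcal C_\theta$ lies in $V$ for small $\theta$. By (5), its limit norm is minimized on $\{\xi\cdot v=1\}$ at $u$. Lemma D.1 for the pair $(\ell,\ell_+)$ gives
$$\mu_d(u)\le(1+o(\varepsilon))\,c_{d,D}(\det A_+)^{\alpha/2}.$$

Now suppose $\kappa(u)>0$. For small $\eta$, $\ell_-$ is a Euclidean norm with $\ell_-(u+z)>1$ for $z\ne0$. Thus, for small $\theta$, we have $\ell(u+z)>1+\theta$ when $|z|=\delta$, and by convexity also when $|z|>\delta$. The cone $\mathcal C_\theta$ of $\ell$ therefore lies in $V$. Apply Lemma D.1 to the pair $(\ell_-,\ell)$. Since $\ell_-(v')\ge1$ and $\mu_d(v)\le\mu_d(u)$,
$$c_{d,D}(\det A_-)^{\alpha/2}\le(1+o(\varepsilon))\,\mu_d(u).$$

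Raise both bounds to the power $2/\alpha=2D/\varepsilon$, let $\varepsilon\to0$, and then let $\eta\to0$. If $\kappa(u)=0$, the upper bound suffices. $\square$

## E CHARACTERIZATION OF EUCLIDEAN NORMS

We use three classical facts about a convex function $F:\mathbb R^D\to\mathbb R$ and its Monge–Ampère measure $B\mapsto|\partial F(B)|$.

1. At almost every point, $F$ is twice differentiable and $\nabla F$ is approximately differentiable with derivative $\nabla^2F$ (Alexandrov).
2. The absolutely continuous part of the measure has density $\det\nabla^2F$, McCann (1997).
3. If the measure is a positive multiple of Lebesgue measure, then $F$ is a quadratic polynomial. This is the Jörgens–Calabi–Pogorelov theorem for weak solutions, Caffarelli & Li (2003); Figalli (2017).

The Legendre transform of $F=\ell^2/2$ is $F^*=\ell_*^2/2$.

**Lemma E.1.** *If $F^*$ is twice differentiable with singular Hessian at some $\xi\neq0$, then $\Delta_d^{1/\varepsilon}\to\infty$ as $d\downarrow1$.*

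*Proof.* By homogeneity, assume $\ell_*(\xi)=1$. Put $u=\nabla F^*(\xi)$ and $A^*=\nabla^2F^*(\xi)$, so that $A^*\xi=u$ and $\xi\cdot u=1$. For fixed $\zeta\perp u$,
$$\ell_*(\xi\pm\sqrt\varepsilon\,\zeta)=1+\tfrac\varepsilon2\,\zeta\cdot A^*\zeta+o(\varepsilon).$$
Pair these two functionals with any $x\in\mathcal C_\varepsilon$ of height at most one. This gives, uniformly in $x$,
$$|\zeta\cdot x|\le\sqrt\varepsilon\,\big(1+\tfrac12\,\zeta\cdot A^*\zeta+o(1)\big).$$
A nonzero vector $\zeta_1\in\ker A^*$ is orthogonal to $u$. Complete it to a basis $\zeta_1,\dots,\zeta_{D-1}$ of $u^\perp$, and apply the bound to $R\zeta_1,\zeta_2,\dots,\zeta_{D-1}$. We get $\limsup\varepsilon^{-(D-1)/2}W_\varepsilon(\xi)\le C/R$ for every $R$. Hence $W_\varepsilon(\xi)=o(\varepsilon^{(D-1)/2})$.

Let $u_0$ minimize $|u_0|$ on $\{\ell=1\}$, and put $\xi_0=u_0/|u_0|^2$. Then $\ell\le|\cdot|/|u_0|$ and $\ell_*(\xi_0)=1$. Comparison with a circular cone gives $W_\varepsilon(\xi_0)\ge c\,\varepsilon^{(D-1)/2}$.

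Every value of $m_d$ lies between the minimum and the maximum of $\mu_d$ on $\{\ell=1\}$. So, by Theorem 3,
$$\Delta_d^{1/\varepsilon}\ge\Big(\frac{m_d(\xi)}{m_d(\xi_0)}\Big)^{1/\varepsilon}\ge\frac1{150}\Big(\frac{W_\varepsilon(\xi_0)}{W_\varepsilon(\xi)}\Big)^{1/D}\to\infty .\qquad\square$$

*Proof of Theorem 1.* The Euclidean case is (5). For the converse, suppose that $\Delta_d^{1/\varepsilon}\to1$ along a sequence $d\downarrow1$. By Theorem 2 and homogeneity, $\det\nabla^2F$ equals a constant $\kappa_0$ almost everywhere. By Lemma E.1, $\det\nabla^2F^*>0$ almost everywhere.

Let $B$ be a Borel null set and let $E=(\nabla F^*)^{-1}(B)$. The sets $E$ and $\partial F(B)$ agree up to a null set. By fact 1, almost all of $\mathbb R^D$ is covered by countably many sets on which $\nabla F^*$ is Lipschitz. The area formula on each of them gives $\int_E\det\nabla^2F^*=0$. Thus $|\partial F(B)|=|E|=0$.

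The Monge–Ampère measure of $F$ is therefore absolutely continuous. By fact 2 it is $\kappa_0$ times Lebesgue measure, and $\kappa_0>0$ because $\partial F(\mathbb R^D)=\mathbb R^D$. By fact 3 and homogeneity, $\ell^2$ is a quadratic form. $\square$

## F SMOOTHNESS OF THE LIMIT NORM

We prove Theorem 4 by shearing a near-optimal path, following Bakhtin & Dow (2024). Because $\ell$ may be rough, we first show that no small set of directions carries much of the cost. Here the intensity is one, $d>1$ is fixed, and constants may depend on $\ell$ and $d$.

**Lemma F.1.** *For every $\eta>0$ there is $\delta>0$ with the following property. If $|v|=1$ and $B$ is a Borel cone with $|B\cap\{\ell\le1\}|\le\delta$, then w.h.p. the edges of $\gamma_H(v)$ that lie in $B$ cost at most $\eta H$ in total.*

*Proof.* Let $Z$ be the total cost of the edges longer than $R\ge1$. Choose $\beta>0$ with $2(1/2+\beta)^d<1$, and add an independent Poisson process of intensity $R^{-D}$.

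For an edge of length $r>R$, with probability at least $c$ a new particle falls within $\ell$-distance $\beta r$ of its midpoint. Inserting one such particle saves at least $cr^d$. Given $\mathbb X$, the total saving is at most $Z$ and has mean at least $c^2Z$. So it is at least $c^2Z/2$ with conditional probability at least $c^2/2$. On the other hand, by Proposition B.1 the saving is at most
$$\big(1-(1+R^{-D})^{-\alpha}\big)\mu_d(v)H+o(H).$$
Hence $Z\le CR^{-D}H$ w.h.p. Fix $R$ with $CR^{-D}\le\eta/2$.

Let $B_R=B\cap\{\ell\le R\}$. Choose $b$ with $\int e^{-b\ell^d}\le1/4$, and put $J=-\log(4R^D\delta)$, which is positive for small $\delta$. Lemma B.1 applies to $\varphi=J\mathbf 1_{B_R}-b\ell^d$. It shows that w.h.p. at most $CH/J$ edges lie in $B_R$. They cost at most $CR^dH/J$, which is below $\eta H/2$ for small $\delta$. $\square$

*Proof of Theorem 4.* We begin with two elementary reductions, for $\tau\le1/4$.

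First, $\omega_\ell(2\tau)\le32\,\omega_\ell(\tau)$. Indeed, a second difference at $x$ with step $4h$ is a combination, of total weight $16$, of second differences with step $h$ at the points $x+jh$, $|j|\le3$. For $|x|=1$ and $|h|\le\tau/2$, these points have standard norm in $[1/2,2]$, and homogeneity gives the bound.

Second, let $|v|=1$ and $|y|\le\tau$. Write $y=av+w/2$ with $w\perp v$, so that $|w|\le2\tau$. Homogeneity and the monotonicity of difference quotients give
$$\mu_d(v+y)+\mu_d(v-y)-2\mu_d(v)\le\tfrac12\big[\mu_d(v+w)+\mu_d(v-w)-2\mu_d(v)\big].$$
It remains to bound the bracket.

Let $Sx=(v\cdot x)w$. The maps $I\pm S$ are inverse to each other, preserve volume, and send $v$ to $v\pm w$. Apply them to $\mathbb X$ and to $\gamma_H(v)$. By Proposition B.1,
$$\big[\mu_d(v+w)+\mu_d(v-w)-2\mu_d(v)\big]H\le\sum_ig(z_i)+o(H), \tag{9}$$
where
$$g(x)=\ell(x+Sx)^d+\ell(x-Sx)^d-2\ell(x)^d .$$
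Convexity, Taylor's formula for $r^d$ and the first reduction give
$$0\le g\le C(\omega_\ell(\tau)+\tau^2)\,\ell^d .$$
On average $g$ is only of order $\tau^2$. With $\phi(x)=e^{-|x|^2}$, a change of variables gives
$$\int g\,\phi=\int\ell(x)^d\big[\phi(x-Sx)+\phi(x+Sx)-2\phi(x)\big]dx\le C\tau^2 .$$
So the cone $B=\{g>M\tau^2\ell^d\}$ satisfies $|B\cap\{\ell\le1\}|\le C/M$. For $M$ large, independently of $v,w,\tau$, Lemma F.1 gives w.h.p.
$$\sum_ig(z_i)\le C\big[M\tau^2+\eta(\omega_\ell(\tau)+\tau^2)\big]H .$$
Together with (9), this proves (4) after renaming $\eta$ and $M$.

Since $\omega_\ell(\tau)\le C\tau$, (4) gives $\omega_{\mu_d}(\tau)=o(\tau)$. The convex function $\mu_d$ is thus differentiable, and hence $C^1$, away from the origin. Finally, if $\mu_d=c\ell$, take $\eta=c/2$ in (4) to get $\omega_\ell(\tau)=O(\tau^2)$. Then $\ell$ is convex and locally semiconcave away from the origin, so it is locally $C^{1,1}$ there. $\square$
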